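# Minimizing the Nuclear Norm and Related Trace Functions with Nearly Linearly Many Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A(y)=A_0+\sum_{i=1}^n y_iA_i$ be a symmetric $m\times m$ matrix of norm at most $1$ for $y\in[-1,1]^n$. Suppose it is accessible only through products $A(y)v$ and adjoint products $(u^TA_iv)_i$. We minimize $b^Ty+\operatorname{tr}\phi(A(y))$ over the cube to additive error $\epsilon$ with $O(k(n+km)\log^8(nmk/\epsilon))$ products. Here $\phi$ is any convex $1$-Lipschitz function whose domain $[-1,1]$ splits into $k$ intervals on which $\phi''$ is monotone. Kinks are allowed between the intervals. The algorithm is randomized and uses polynomially many further real operations.

The best previous bound we know for this class, with logarithmic dependence on $1/\epsilon$, is $O(m\min\{n,m\})$, the cost of reading the whole input. We obtain $\tilde O(n+m)$ products for:

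- **Matrix norms:** the nuclear norm and every Schatten norm.
- **Eigenvalue sums:** the sum of the $j$ largest eigenvalues, for every $j$.
- **Free energy:** $\beta^{-1}\log\operatorname{tr}e^{\beta A(y)}$, uniformly in $\beta\ge1$.
- **Determinant maximization:** given a lower bound on the least eigenvalue at the optimum, which enters polylogarithmically.

For the nuclear norm with a linear term, at inverse polynomial accuracy and with $n\le m(m+1)/2$, the bound is optimal up to logarithmic factors.

# Part 0. Overview

## 1 Introduction

A cutting plane method minimizes a convex function of $n$ variables with $\tilde O(n)$ oracle calls. When the function depends on the spectrum of an $m\times m$ matrix, each call is an eigenvalue computation costing about $m$ matrix–vector products. The two costs multiply.

Lee, Sidford and Wong [LSW15] met this product in their algorithm for semidefinite programming. They asked whether the work inside the separation oracle can be reused between calls. Their oracle needs only one eigenvector. The question is sharper for objectives that depend on the whole spectrum, such as the nuclear norm [LiV09], eigenvalue sums [OW93] and log determinants [VBW98]. There, a single subgradient can have rank $\Omega(m)$, and the standard semidefinite formulations introduce $\Theta(m^2)$ extra variables.

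We show that, counted in matrix–vector products, the two costs add. For the objectives above and $n=O(m)$, minimizing the function takes only polylogarithmically more products than reading one matrix $A(y)$.

Our improvement concerns the number of products. The remaining computation is polynomial but large, and we do not obtain the arithmetic running time asked for in [LSW15].

### 1.1 Paper Organization

Part I gives a cutting plane method for systems with unknown positive semidefinite matrices (Theorem 4). Part II derives the main theorem, using only Theorem 4 from Part I. Part III contains the applications and the lower bound.

## 2 Overview of Our Results

Write $\mathcal Q=[-1,1]^n$. A *pencil* is an affine map $A(y)=A_0+\sum_iy_iA_i$ into symmetric matrices. A *query* to it is one of the following:

- a *forward query*, which returns $A(y)v$ for chosen $y,v$;
- an *adjoint query*, which returns the affine function $y\mapsto u^TA(y)v$ for chosen $u,v$.

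For explicit matrices, either query takes one pass over the nonzero entries.

A convex function $\phi:[-1,1]\to\mathbb R$ *has $k$ pieces* if we are given points $-1=t_0<\dots<t_k=1$ such that, on each $(t_{i-1},t_i)$, $\phi$ is $C^2$ and $\phi''$ is monotone. For example, $|x|$ and $|x|^p$ have two pieces.

**Theorem 1.** *Let*
$$F(y)=b^Ty+\sum_i\operatorname{tr}\phi_i(A^{(i)}(y)).$$
*Suppose each pencil $A^{(i)}$ has size at most $m$ and norm at most $1$ on $\mathcal Q$. Suppose the $\phi_i$ are convex and $1$-Lipschitz, with $k$ pieces in total. For $\epsilon\in(0,\frac12)$, a randomized algorithm makes*
$$O\big(k(n+km)\log^8(nmk/\epsilon)\big)$$
*queries and, with probability at least $0.99$, returns $y\in\mathcal Q$ with $F(y)\le\min_{\mathcal Q}F+\epsilon$. Its additional time, in the real-number model of Section 3, is polynomial in $n,m,k,\log(1/\epsilon)$ and $\log(2+\|b\|)$.*

The table compares bounds for $b^Ty+\|A(y)\|_*$.

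| Method | Queries |
|---|---|
| Smoothing and first-order methods, e.g. [Nes07] | polynomial in $1/\epsilon$ |
| Cutting planes with exact subgradients [LSW15, JLSW20] | $\tilde O(nm)$ |
| Reading the input | $O(m\min\{n,m\})$ |
| **This paper** | $\tilde O(n+m)$ |
| Lower bound for $n\le m(m+1)/2$, $\epsilon=(n+m)^{-6}$ | $\Omega(m+n/\log n)$ |

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For symmetric matrices, $\langle X,M\rangle=\operatorname{tr}(XM)$. PSD means positive semidefinite. The notation $\tilde O$ hides polylogarithmic factors in the dimensions and $1/\epsilon$.

**Running times.** We count real operations. Random sampling from standard distributions, eigendecomposition, evaluation of elementary functions and of $\phi,\phi',\phi''$, and inversion of monotone scalar functions are exact primitives. We make no claim about bit complexity.

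**Trace functions.** If $\psi$ is convex, then $\operatorname{tr}\psi(M)$ is convex and its conjugate is $\operatorname{tr}\psi^*(X)$. If $\psi$ is also differentiable, the gradient is $\psi'(M)$ [Lew96]. We put
$$D_\psi(M,B)=\operatorname{tr}\psi(M)-\operatorname{tr}\psi(B)-\langle\psi'(B),M-B\rangle\ \ge 0.$$
The *Huber function* is $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-\frac12$ otherwise. It satisfies $h(tx)\le t^2h(x)$ for $t\ge1$, and
$$\operatorname{tr}h(M)=\max_{\|X\|\le1}\ \langle X,M\rangle-\tfrac12\|X\|_F^2.\tag{1}$$

# Part I. A Cutting Plane Method with Soft Cuts

## 4 Introduction

The nuclear norm of a symmetric $S$ is the least value of $\operatorname{tr}(P+N)$ over PSD matrices with $S=P-N$. This part studies a general problem of that form.

**Definition 2.** Fix pencils $S_1,\dots,S_q$ of size at most $m$. A *splitting* is a block diagonal PSD matrix
$$Y=\bigoplus_{j=1}^q(P_j\oplus N_j\oplus Z_j),$$
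whose blocks with index $j$ have the size of $S_j$. We write $Y[j]=P_j-N_j+Z_j$. A *cost* is a differentiable convex function $c$ on splittings with $c(0)=0$ and PSD gradient. In particular, a cost is monotone in the PSD order.

**Definition 3.** We are given a full-dimensional polytope $\Omega\subseteq\mathcal Q$, a cost $c$, a budget $G>0$, and $\kappa\ge n+qm$ with $\|S_j(y)\|\le\kappa$ on $\mathcal Q$. A *candidate* is a pair $(y^*,Y^*)$ with
$$y^*\in\Omega,\qquad \kappa^{-1}I\preceq Y^*\preceq\kappa I,\qquad Z_j^*\preceq2N_j^*\ \text{ for all }j,\qquad c(Y^*)\le G.$$
It *agrees with the probe* $(j,u,v)$ if $u^TS_j(y^*)v=u^TY^*[j]v$.

**Theorem 4.** *Let $p\in[1/\kappa,1)$. An algorithm makes $O(q(n+qm)\log^5\kappa)$ queries and, with probability at least $1-p$, returns one of the following.*

1. ***Success:*** *a point $y\in\Omega$ for which there is a splitting $Y$ with $Y[j]=S_j(y)$ for all $j$ and $c(Y/3)\le G$.*
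2. ***Refutation:*** *a list of probes, each answered by an adjoint query, such that no candidate agrees with all of them.*

*If $\Omega$ contains a known ball of radius $\rho$, the additional time is polynomial in $n,m,q,\log(\kappa/\rho)$ and $1/p$. Here evaluating $c$ or $\nabla c$, or testing membership in $\Omega$, counts as one operation.*

### 4.1 Previous Work

Dong, Jiang, Lee, Padmanabhan and Ye [DJLPY22] obtain additive oracle bounds for sums of functions that each depend on few coordinates. Our unknown matrices have no such fixed coordinates. Vladu [Vla23] maintains a preconditioner by rank-one updates inside an interior point method, but his oracle returns full barrier gradients. Recent fast semidefinite solvers such as [SZ26] use explicit access to the input.

We use two known tools. The first replaces the localization polytope by a density that is updated multiplicatively, as in [Cov91, PPS22]. The second is the trace minus log determinant divergence from quasi-Newton analysis and kernel learning [BN89, KSD09].

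### 4.2 Challenges in Improving Previous Work

A cutting plane method in the variables $(y,Y)$ has dimension $\Theta(n+qm^2)$. A method in $y$ alone has the right dimension, but its query points can move far enough to invalidate what was learned about $S_j(y)$.

A single probe also gives no evident cut. The probed value $u^TS_j(y)v$ may have either sign at the optimum, and its magnitude there is unknown.

### 4.3 Our Approach

We maintain a logconcave density on $\Omega$ and an estimate $\hat Y$ of the splitting. At the centroid $y$, we look for a probe on which $S_j(y)$ and $\hat Y[j]$ disagree.

If the probed function has small variance, we move the density and the estimate toward each other. The unknown candidate enters the two updates with opposite signs, so its contribution cancels.

If the variance is large, we penalize the absolute value of the probed function and enlarge $\hat Y$. This *soft cut* removes most of the probability mass. It may penalize the candidate heavily, but only when $Y^*$ is much larger than $\hat Y$ in the probed directions. Enlarging $\hat Y$ then repays the penalty.

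## 5 Preliminaries

**Fact 5** [LoV07]. *Affine images of logconcave distributions are logconcave. A logconcave real random variable $\xi$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Pr[|\xi-\mathbb E\xi|>t\sigma]\le e^{1-t}$.*

The tail bound gives $\mathbb E|\xi-\mathbb E\xi|^i\le e\,i!\,\sigma^i$. Expanding the exponential gives the first inequality below, and the density bound gives the second:
$$\log\mathbb Ee^{-\eta\xi}\le-\eta\,\mathbb E\xi+6\eta^2\sigma^2\quad\text{if }|\eta|\sigma\le\tfrac12,\qquad\qquad \mathbb Ee^{-|\xi|/10}\le 20/\sigma.\tag{2}$$

**Fact 6** [LoV06]. *Suppose $\Omega\subseteq\mathcal Q$ contains a known ball of radius $\rho$, and $V$ is convex with $|V|\le\Lambda$ on $\Omega$, where $\Lambda\ge2$. The density proportional to $e^{-V}$ on $\Omega$ can be sampled to total variation error $p$ in time polynomial in $n,\log(\Lambda/\rho)$ and $1/p$.*

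Fact 6 is needed only for the time bound.

For positive definite $Y^*$ and $\hat Y$, define
$$\mathcal D(Y^*,\hat Y)=\operatorname{tr}(\hat Y^{-1}Y^*-I)-\log\det(\hat Y^{-1}Y^*)\ge0,\qquad \|U\|_{\hat Y}=\|\hat Y^{1/2}U\hat Y^{1/2}\|_F.$$
If $U$ is PSD, then $\|U\|_{\hat Y}\le\langle U,\hat Y\rangle$.

**Lemma 7.** *If $\|U\|_{\hat Y}\le\frac12$, then adding $U$ to $\hat Y^{-1}$ preserves positive definiteness. It changes $\mathcal D(Y^*,\hat Y)$ by at most $\langle U,Y^*-\hat Y\rangle+\|U\|_{\hat Y}^2$.*

*Proof.* The change equals $\langle U,Y^*\rangle-\log\det(I+\hat Y^{1/2}U\hat Y^{1/2})$. Apply $-\log(1+x)\le-x+x^2$, valid for $|x|\le\frac12$, to each eigenvalue. ∎

## 6 Our Cutting Plane Method

Set
$$L=\lceil\log_2(2\kappa)\rceil,\qquad\theta=\frac1{48L},\qquad\eta=10^{-6}\theta.$$

### 6.1 Maintaining the Estimate

Call $\hat Y$ *admissible* if
$$(2\kappa)^{-1}I\preceq\hat Y\preceq2\kappa I,\qquad\hat Z_j\preceq4\hat N_j\ \text{ for all }j,\qquad c(\hat Y/2)\le G.$$

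**Lemma 8 (Repair).** *If a positive definite splitting $\hat Y$ is not admissible, we can update it without queries so that $\mathcal D(Y^*,\hat Y)$ decreases by at least $1/36$ for every candidate.*

*Proof.* We find an inequality
$$\langle U_1,Y\rangle+a_1\le\langle U_2,Y\rangle+a_2,\qquad U_i\succeq0,\quad a_i\ge0,$$
that all candidates satisfy. At $\hat Y$, its left side will be positive and at least twice its right side.

If one of the order constraints fails, take $1/\kappa\le v^TYv$, or $v^TYv\le\kappa$, or $v^TZ_jv\le2v^TN_jv$. Here $v$ is a unit vector within one block that witnesses the failure.

If $c(\hat Y/2)>G$, put $U_1=\nabla c(\hat Y/2)$. By convexity, every candidate satisfies $\langle U_1,Y^*\rangle\le\langle U_1,\hat Y/2\rangle$. Convexity also gives $\langle U_1,\hat Y/2\rangle\ge c(\hat Y/2)>0$. So this inequality has the required form.

Scale the inequality so that its left side equals $1$ at $\hat Y$, and add $U=(U_1-U_2)/9$ to $\hat Y^{-1}$. Then $\langle U,Y^*-\hat Y\rangle\le-1/18$ and $\|U\|_{\hat Y}\le1/6$. Lemma 7 finishes the proof. ∎

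The next lemma is proved in Section 7.

**Lemma 9 (Test).** *Let $P,N$ be known matrices with spectra in $[(2\kappa)^{-1},2\kappa]$, and let $R$ be symmetric, of size at most $m$. With $O(L\log(mL/p))$ products with $R$, and with failure probability at most $p$, we can do one of the following.*

1. *Correctly assert that $R=R_P+R_N$ for some symmetric matrices with $-\frac12P\preceq R_P\preceq\frac12P$ and $-\frac12N\preceq R_N\preceq\frac12N$.*
2. *Find $u,v$ and $s>0$ with $u^T(P+sN)u=v^T(P+N/s)v=1$ and $u^TRv\ge\theta$.*

Suppose $\hat Y$ is admissible and the second outcome occurs for $(P,N)=(\hat P_j,\hat N_j)$. Define symmetric block diagonal matrices $U$ and $W$ by
$$\langle U,Y\rangle=u^TY[j]v,$$
$$\langle W,Y\rangle=\tfrac12u^T(P_j+sN_j+sZ_j)u+\tfrac12v^T(P_j+N_j/s+Z_j/s)v.$$
Then
$$-W\preceq U\preceq W,\qquad \|U\|_{\hat Y}\le\|W\|_{\hat Y}\le\langle W,\hat Y\rangle\le5.\tag{3}$$
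The first relation holds blockwise, because $\pm(uv^T+vu^T)\preceq t\,uu^T+vv^T/t$ for every $t>0$. It implies
$$\|W\|_{\hat Y}^2-\|U\|_{\hat Y}^2=\operatorname{tr}\big((W-U)\hat Y(W+U)\hat Y\big)\ge0.$$
The last bound in (3) follows from $\hat Z_j\preceq4\hat N_j$.

### 6.2 The Algorithm

Let $\pi$ be the probability density on $\Omega$ proportional to $e^{-V}$. For an affine function $a$, let $\sigma(a)$ be its standard deviation under $\pi$. Let $T$ be a sufficiently large constant times $(n+qm)L^3$.

> **Algorithm Split.** Start with $V=0$ and $\hat Y=\kappa I$. Run $T$ rounds.
>
> 1. If $\hat Y$ is not admissible, apply Lemma 8 and go to the next round.
> 2. Compute $y\in\Omega$ with $|a(y)-\mathbb E_\pi a|\le\theta\sigma(a)/480$ for all affine $a$.
> 3. For each $j$, apply Lemma 9 to $\hat P_j$, $\hat N_j$ and $R=S_j(y)-\hat Y[j]$. If every test gives outcome 1, return $y$.
> 4. Otherwise take one test with outcome 2 and record the probe $(j,u,v)$. Obtain $a(\cdot)=u^TS_j(\cdot)v$ by an adjoint query. Compute $\hat\sigma\in[\sigma(a)/2,2\sigma(a)]$.
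> 5. **Tilt.** If $\hat\sigma<120$, set $V\leftarrow V+\eta a$ and $\hat Y^{-1}\leftarrow\hat Y^{-1}-\eta U$.
> 6. **Soft cut.** If $\hat\sigma\ge120$, set $V\leftarrow V+|a|/10$ and $\hat Y^{-1}\leftarrow\hat Y^{-1}-W/10$.
>
> After $T$ rounds, return the recorded probes.

By (3) and Lemma 7, $\hat Y$ stays positive definite. The function $V$ stays convex and is explicitly known, so computing $y$ and $\hat\sigma$ takes no queries.

In step 4, admissibility gives $\|u\|^2,\|v\|^2\le2\kappa$. Hence $|a|\le2\kappa^2$ on $\mathcal Q$, and throughout the run
$$|V|\le T\kappa^2\quad\text{on }\mathcal Q.\tag{4}$$

### 6.3 Guarantees of the Algorithm

For a candidate $(y^*,Y^*)$, define the potential
$$\Phi=\mathcal D(Y^*,\hat Y)+V(y^*)+\log\Big(\frac1{\operatorname{vol}\Omega}\int_\Omega e^{-V}\Big).$$

**Lemma 10.** *Suppose the estimates in steps 2 and 4 are correct. If the candidate agrees with all recorded probes, every completed round decreases $\Phi$ by at least $10^{-7}\theta^2$.*

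*Proof.* For a repair this is Lemma 8. In the other cases, agreement means $a(y^*)=\langle U,Y^*\rangle$.

In a tilt, $\sigma(a)\le240$. Since $a(y)-\langle U,\hat Y\rangle\ge\theta$, step 2 gives $\mathbb E_\pi a-\langle U,\hat Y\rangle\ge\theta/2$. By Lemma 7, (2) and (3), the change in $\Phi$ is at most
$$\begin{aligned}
&-\eta\langle U,Y^*-\hat Y\rangle+25\eta^2+\eta a(y^*)+\log\mathbb E_\pi e^{-\eta a}\\
&\qquad\le-\eta\big(\mathbb E_\pi a-\langle U,\hat Y\rangle\big)+(25+6\cdot240^2)\eta^2\ \le\ -10^{-7}\theta^2.
\end{aligned}$$

In a soft cut, $\sigma(a)\ge60$, and (3) gives $|a(y^*)|\le\langle W,Y^*\rangle$. The change in $\Phi$ is at most
$$-\tfrac1{10}\langle W,Y^*-\hat Y\rangle+\tfrac14+\tfrac1{10}|a(y^*)|+\log\mathbb E_\pi e^{-|a|/10}\ \le\ \tfrac12+\tfrac14-\log3\ <\ -\tfrac14.\qquad∎$$

*Proof of Theorem 4.* For step 2, average independent samples from $\pi$. With $N$ samples, the expected squared error in the norm of the inverse covariance is $n/N$, so Markov's inequality applies. For step 4, use the empirical variance of fresh samples. Fact 5 bounds the fourth moment, so Chebyshev's inequality applies.

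By Fact 6 and a union bound, polynomially many samples make all estimates correct with probability $1-p/2$. Run each test with failure probability $p/(2qT)$. Assume from now on that all estimates and tests are correct. This event does not refer to any candidate.

Suppose the algorithm returns $y$. For every $j$,
$$S_j(y)=(\hat P_j+R_P)-(\hat N_j-R_N)+\hat Z_j.$$
These blocks form a splitting $Y\preceq\frac32\hat Y$. Therefore $c(Y/3)\le c(\hat Y/2)\le G$.

Now suppose the algorithm completes $T$ rounds and some candidate agrees with all probes. Initially the eigenvalues of $\hat Y^{-1}Y^*$ lie in $[\kappa^{-2},1]$, so $\Phi\le6qm\log\kappa$.

Put $\gamma=1/(2T\kappa^2)$. By convexity and (4), $V\le V(y^*)+1$ on $y^*+\gamma(\Omega-y^*)$. This set has relative volume $\gamma^n$. Hence at the end $\Phi\ge-1-n\log(2T\kappa^2)$. Lemma 10 now gives
$$10^{-7}\theta^2T\le6qm\log\kappa+1+n\log(2T\kappa^2).$$
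Since $\kappa\ge n+qm$, this is false for our choice of $T$.

Each round makes $O(qL^2)$ queries, which gives the stated total. ∎

## 7 Technical Tools

The test divides a matrix along a block triangular pattern. The loss of one logarithm here is in the spirit of classical triangular truncation bounds [KP70].

*Proof of Lemma 9.* For $s=2^t$ with integer $|t|\le2L$, put
$$E_s=(P+sN)^{-1/2}R\,(P+N/s)^{-1/2}.$$
The randomized power method on $E_s^TE_s$ finds a unit vector $z$ with $\|E_sz\|\ge\|E_s\|/2$. With $O(\log(mL/p))$ iterations, it succeeds for all $s$ with probability $1-p$ [KW92].

If some $\|E_sz\|\ge\theta$, return
$$u=(P+sN)^{-1/2}\frac{E_sz}{\|E_sz\|},\qquad v=(P+N/s)^{-1/2}z.$$
Otherwise $\|E_s\|\le2\theta$ for all these $s$. That is, for all $u,v$,
$$|u^TRv|\le2\theta\sqrt{u^T(P+sN)u}\,\sqrt{v^T(P+N/s)v}.\tag{5}$$

Both (5) and outcome 1 are invariant under a simultaneous congruence of $P,N,R$. So we may assume $P=\Sigma$ and $N=\Sigma^{-1}$ with $\Sigma$ diagonal. The entries of $\Sigma^2$ are the eigenvalues of $N^{-1}P$, so those of $\Sigma$ lie in $[(2\kappa)^{-1},2\kappa]$.

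Group the indices into classes $I_a=\{i:2^a\le\Sigma_{ii}<2^{a+1}\}$, where $|a|\le L$. Let $R_{ab}$ and $\Sigma_a$ be the corresponding blocks. Taking $s=2^{a-b}$ in (5) gives
$$\|R_{ab}\|\le2\theta\sqrt{(2^{a+1}+2^{-b})(2^{b+1}+2^{-a})}.$$

- If $a+b\ge0$, then $\|R_{ab}\|\le6\theta\,2^{(a+b)/2}$, so $\|\Sigma_a^{-1/2}R_{ab}\Sigma_b^{-1/2}\|\le6\theta$. Assign this block to $R_P$.
- If $a+b<0$, then $\|R_{ab}\|\le4\theta\,2^{-(a+b)/2}$, so $\|\Sigma_a^{1/2}R_{ab}\Sigma_b^{1/2}\|\le8\theta$. Assign this block to $R_N$.

Both $R_P$ and $R_N$ are symmetric. There are at most $2L+1\le3L$ classes. Hence $P^{-1/2}R_PP^{-1/2}$ and $N^{-1/2}R_NN^{-1/2}$ have norm at most $24L\theta=\frac12$. ∎

# Part II. Minimizing Trace Functions

## 8 Introduction

Theorem 4 determines a cost only up to a constant factor. To reach high accuracy, we apply it to the difference between the objective and the current dual lower bound. Each application then improves the primal point or the dual bound by a constant fraction of the gap.

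This is a dual form of iterative refinement [AKPS19], with a lower model in the style of Kelley [Kel60]. As in relative smoothness [LFN18], we need to know the second derivative only up to a constant factor. This lets us replace a general function by a few copies of the Huber function.

## 9 Splitting the Huber Divergence

Fix a symmetric $m\times m$ matrix $B$ with $\|B\|\le1$, and put $d_B(\Delta)=D_h(B+\Delta,B)$. Substituting $X=B+K$ in (1) gives
$$d_B(\Delta)=\max_{\|B+K\|\le1}\ \langle K,\Delta\rangle-\tfrac12\|K\|_F^2.\tag{6}$$

The natural decomposition of this function has three independent parts, while Lemma 9 handles two. We therefore use three coupled splittings.

In an eigenbasis of $B$, write $B=B_+\oplus B_-$ with $B_+\succeq0$ and $B_-\prec0$. Let $J=I\oplus(-I)$, and index blocks of other matrices by $+$ and $-$. Empty blocks are omitted. Define
$$S_+=\Delta_{++},\qquad S_-=-\Delta_{--},\qquad S_0=J+\Delta.$$
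For a splitting indexed by $\tau\in\{+,-,0\}$, define $c_B=c_++c_-+c_0$, where
$$\begin{aligned}
c_\pm&=\langle I-|B_\pm|,P_\pm\rangle+\operatorname{tr}h(N_\pm)+\operatorname{tr}h(Z_\pm),\\
c_0&=\langle I-J,P_0\rangle+\langle I+J,N_0\rangle+\operatorname{tr}Z_0.
\end{aligned}$$
This is a cost in the sense of Definition 2, and $c_B(3Y)\le9c_B(Y)$.

**Lemma 11.**

1. *If $Y[\tau]=S_\tau$ for all $\tau$, then $d_B(\Delta)\le8c_B(Y)$.*
2. *For every $\Delta$ and $\gamma\in(0,1]$, there is such a splitting with $Z_\tau\preceq2N_\tau$, with spectrum in $[\gamma,\,2\|\Delta\|+6]$, and with $c_B(Y)\le7d_B(\Delta)+11\gamma m$.*

*Proof of 1.* Let $K$ be feasible in (6) and put $C=K_{+-}$. Since $C$ is a block of $B+K$, we have $\|C\|\le1$. Define
$$K_+=K_{++}+\tfrac12CC^T,\qquad K_-=-K_{--}+\tfrac12C^TC,\qquad K_0=\begin{pmatrix}-\frac12CC^T&C\\C^T&\frac12C^TC\end{pmatrix}.$$
Then $K=(K_+\oplus(-K_-))+K_0$ and $\langle K_0,J\rangle=-\|C\|_F^2$. Hence
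$$\langle K,\Delta\rangle=\langle K_+,S_+\rangle+\langle K_-,S_-\rangle+\langle K_0,S_0\rangle+\|C\|_F^2.\tag{7}$$

The matrix $H=I-B-K$ satisfies $0\preceq H\preceq2I$. Thus $CC^T\preceq(H^2)_{++}\preceq2H_{++}$, which says $K_+\preceq I-|B_+|$. The same argument with $I+B+K$ gives $K_-\preceq I-|B_-|$.

Also $K_\pm\succeq-2I$, so $\|K_\pm\|\le2$. By (1), every symmetric $M$ satisfies $|\langle K_\pm,M\rangle|\le2\operatorname{tr}h(M)+\frac14\|K_\pm\|_F^2$. Applying this to $N_\pm$ and $Z_\pm$ gives
$$\langle K_\pm,S_\pm\rangle\le2c_\pm+\tfrac12\|K_\pm\|_F^2.$$

The quadratic form of $K_0$ at $(x,z)$ is
$$-\tfrac12\|C^Tx\|^2+2x^TCz+\tfrac12\|Cz\|^2\ \in\ \big[-\tfrac52\|x\|^2,\ \tfrac52\|z\|^2\big].$$
So $-2(I+J)\preceq K_0\preceq2(I-J)$, and $\langle K_0,S_0\rangle\le4c_0$.

Finally, $\|K_+\|_F^2\le2\|K_{++}\|_F^2+\frac12\|C\|_F^2$, and likewise for $K_-$. Substituting in (7) yields
$$\langle K,\Delta\rangle\le4c_B(Y)+\|K\|_F^2.$$
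The matrix $K/2$ is also feasible. Applying this inequality to it gives $\langle K,\Delta\rangle-\frac12\|K\|_F^2\le8c_B(Y)$. ∎

*Proof of 2.* Let $\bar M$ be $B+\Delta$ with its eigenvalues clipped to $[-1,1]$. Let $P$ and $N$ be the positive parts of $B+\Delta-I$ and $-B-\Delta-I$, and put $E=\bar M-B$. Then $\Delta=P-N+E$, with $\|P\|,\|N\|\le\|\Delta\|$ and $\|E\|\le2$.

Since $\operatorname{tr}h(B+\Delta)=\frac12\|\bar M\|_F^2+\operatorname{tr}P+\operatorname{tr}N$, we obtain
$$d_B(\Delta)=\langle I-B,P\rangle+\langle I+B,N\rangle+\tfrac12\|E\|_F^2.\tag{8}$$

For $\tau=+$, put $H=E_{++}-N_{++}$ and take the triple $(P_{++},\,|H|,\,|H|+H)$. By (1), $\operatorname{tr}h(H)\le\frac12\|E_{++}\|_F^2+\operatorname{tr}N_{++}$. Also $\operatorname{tr}h(|H|+H)\le4\operatorname{tr}h(H)$.

For $\tau=-$, put $H=-E_{--}-P_{--}$ and take $(N_{--},\,|H|,\,|H|+H)$. The same bounds hold. Since $I+B_+\succeq I$ and $I-B_-\succeq I$, comparison with (8) gives $c_++c_-\le5d_B(\Delta)$.

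For $\tau=0$, take the positive and negative parts of $S_0$, and $Z_0=0$. Let $O=\operatorname{sign}(S_0)$, with $\operatorname{sign}0=1$. Then
$$\begin{aligned}
c_0=\langle O-J,\,J+\Delta\rangle
&=-\tfrac12\|O-J\|_F^2+\langle O-J,\,E+P-N\rangle\\
&\le\tfrac12\|E\|_F^2+\langle I-J,P\rangle+\langle I+J,N\rangle\ \le\ 2d_B(\Delta).
\end{aligned}$$
The last step uses (8) and $I\mp J\preceq2(I\mp B)$.

Now add $(\gamma I,2\gamma I,\gamma I)$ to each triple. This preserves $Y[\tau]=S_\tau$ and $Z_\tau\preceq2N_\tau$, and it gives the stated spectrum. As $h$ is $1$-Lipschitz, the cost rises by at most $11\gamma m$. ∎

## 10 From Feasibility to Optimization

Call a convex $C^1$ function $\psi:\mathbb R\to\mathbb R$ *Huber-like* if $\psi-h$ and $2h-\psi$ are convex, $\psi'(-1)=-\psi'(1)$, and $\min\psi=0$. For such a function,
$$D_h\le D_\psi\le2D_h,\qquad|x|-1\le\psi(x)\le2|x|+2.$$
Its conjugate has domain $[-\psi'(1),\psi'(1)]$, where $1\le\psi'(1)\le2$. The conjugate is $1$-Lipschitz there and vanishes at $0$.

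**Theorem 12.** *Let*
$$F(y)=b^Ty+\sum_{j=1}^rw_j\operatorname{tr}\psi_j(M_j(y)).$$
*Suppose the $\psi_j$ are Huber-like, $\Lambda\ge2$, $w_j\in[1/\Lambda,\Lambda]$, and the pencils $M_j$ have size at most $m$ and norm at most $\Lambda$ on $\mathcal Q$. For $\epsilon\in(0,\frac12)$, we can minimize $F$ over $\mathcal Q$ to error $\epsilon$, with probability $0.99$, using*
$$O\big(r(n+rm)\log^6(nmr\Lambda/\epsilon)\big)$$
*queries. The additional time is polynomial in $n,m,r,\log(\Lambda/\epsilon)$ and $\log(2+\|b\|)$.*

*Proof.* For $X=(X_1,\dots,X_r)$ with $\|X_j\|\le\psi_j'(1)$, define
$$\ell_X(y)=b^Ty+\sum_jw_j\big(\langle X_j,M_j(y)\rangle-\operatorname{tr}\psi_j^*(X_j)\big),\qquad g(X)=\min_{\mathcal Q}\ell_X.$$
Let $B_j$ be the matrix with $\|B_j\|\le1$ and $\psi_j'(B_j)=X_j$. For every $M$,
$$\operatorname{tr}\psi_j(M)=\langle X_j,M\rangle-\operatorname{tr}\psi_j^*(X_j)+D_{\psi_j}(M,B_j).\tag{9}$$
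In particular $g(X)\le\min F$.

We maintain a tuple $X$ whose affine function $\ell_X$ is known, and a point whose value is at most a known number $\bar F$. Put $\Gamma=\bar F-g(X)$. We start with $X=0$, a minimizer of $b^Ty$, and $\Gamma_0=4rm\Lambda^2$. We stop when $\Gamma\le\epsilon$.

**One phase.** Put $G=\Gamma/2400$ and
$$\Omega=\{y\in\mathcal Q:\ell_X(y)\le g(X)+G\}.$$
For each $j$, form the three pencils of Section 9 from $B_j$ and $\Delta_j(y)=M_j(y)-B_j$. A query to any of them takes one query to $M_j$. Run Theorem 4 on all these pencils, with cost $\sum_jw_jc_{B_j}$ and budget $8G$. Take $\kappa$ to be a sufficiently large fixed power of $nmr\Lambda/\epsilon$.

**Success.** The returned point $y$ has a splitting of cost at most $9\cdot8G$. By (9) and Lemma 11(1),
$$F(y)\le\ell_X(y)+2\cdot8\cdot72\,G\le g(X)+1153\,G\le g(X)+\Gamma/2.$$
We keep $y$ and lower $\bar F$ to $g(X)+\Gamma/2$.

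**Refutation.** Let $\mathcal V_j$ be the span of $X_j$ and of the matrices $uv^T+vu^T$, over all probes of the three pencils belonging to $j$. Here $u,v$ are written in the original coordinates of $M_j$. We know $\ell_{X'}$ for every feasible $X'\in\mathcal V=\prod_j\mathcal V_j$. We claim that
$$\max_{X'\in\mathcal V}g(X')\ge g(X)+G.\tag{10}$$

The domains of the conjugates are compact, so the minimax theorem gives
$$\max_{X'\in\mathcal V}g(X')=\inf\Big\{b^Ty^*+\sum_jw_j\operatorname{tr}\psi_j(M_j^*)\ :\ y^*\in\mathcal Q,\ \ M_j^*-M_j(y^*)\perp\mathcal V_j\Big\}.$$
Suppose (10) fails, and choose $(y^*,M^*)$ with value below $g(X)+G$. Since $X_j\in\mathcal V_j$, (9) shows that this value equals
$$\ell_X(y^*)+\sum_jw_jD_{\psi_j}(M_j^*,B_j).$$
The first term is at least $g(X)$ and the others are nonnegative. Therefore
$$y^*\in\Omega,\qquad\sum_jw_j\,d_{B_j}(M_j^*-B_j)\le G.$$

Moreover, $b^Ty^*\ge g(0)$ and $g(X)+G\le\bar F\le g(0)+\Gamma_0$. Hence $w_j\operatorname{tr}\psi_j(M_j^*)\le\Gamma_0$, and so $\|M_j^*\|\le1+\Lambda\Gamma_0$.

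Apply Lemma 11(2) to each $M_j^*-B_j$ with $\gamma=1/\kappa$. By our choice of $\kappa$, the resulting splitting has spectrum in $[1/\kappa,\kappa]$ and cost at most $7G+11rm\Lambda/\kappa\le8G$. With $y^*$ it forms a candidate. This candidate agrees with every probe, because $M_j^*-M_j(y^*)\perp\mathcal V_j$. That contradicts the refutation and proves (10).

We now find $X'\in\mathcal V$ with $g(X')\ge g(X)+G/2$, using no queries. The function $g$ is explicit, concave and Lipschitz. Its domain contains the unit Frobenius ball of $\mathcal V$ and lies in the ball of radius $2\sqrt{rm}$. So the ellipsoid method finds $X'$ in polynomial time. We replace $X$ by $X'$.

**Total cost.** Each phase multiplies $\Gamma$ by at most $1-1/4800$, so there are $O(\log\kappa)$ phases. Give each a failure probability that is a small constant times $1/\log\kappa$. Theorem 4 with $q\le3r$ gives the query bound.

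For the time bound, shrink $\mathcal Q$ toward a minimizer of $\ell_X$. This exhibits a ball of radius $\min\{1,G/(2\|\nabla\ell_X\|_1)\}$ inside $\Omega$. ∎

## 11 General Trace Functions

**Lemma 13.** *Let $\phi$ be convex and $1$-Lipschitz with $k$ pieces, and let $1/\delta\ge2$ be an integer. We can compute a function*
$$\tilde\phi(x)=\alpha_0+\alpha_1x+\sum_{j=1}^rw_j\psi_j\big((x-x_j)/\rho_j\big)$$
*with $|\tilde\phi-\phi|\le6\delta$ on $[-1,1]$. Here $r=O(k\log(1/\delta))$, the $\psi_j$ are Huber-like, $|x_j|\le1$, $\rho_j\ge\delta/2$, and $\delta^3/4\le w_j\le2$.*

*Proof.* Let $\mu$ be the measure $\phi''+\delta\,dx$ on $(-1,1)$, with atoms at the kinks. Its mass is at most $4$. At distance at least $\delta$ from every $t_i$, monotonicity gives $\phi''\le2/\delta$. So the density of $\mu$ there lies in $[\delta,3/\delta]$.

Divide $[-1,1]$ into closed cells of length $\delta$. Call a cell *regular* if it is at distance at least $\delta$ from every $t_i$ and $\lfloor\log_2(\phi''+\delta)\rfloor$ is constant on it. By monotonicity, only $O(k\log(1/\delta))$ cells are not regular, and binary search finds them.

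Spread the mass of each nonregular cell uniformly over it, assigning any boundary atom to one adjacent cell. Call the result $\tilde\mu$, and put
$$\tilde\phi(x)=\phi(-1)+\phi'_+(-1)(x+1)+\int\max\{x-s,0\}\,d\tilde\mu(s).$$
Adding $\delta\,dx$ changes the function by at most $2\delta$. Moving mass within cells changes it by at most $4\delta$.

The nonregular cells and the maximal runs of regular cells partition $[-1,1]$ into $r=O(k\log(1/\delta))$ intervals $[x_j-\rho_j,x_j+\rho_j]$. On the $j$-th interval, the density of $\tilde\mu$ lies between its infimum $\nu_j\ge\delta$ and $2\nu_j$.

Put $w_j=\rho_j^2\nu_j$. Up to an affine function, this interval contributes $w_j\psi_j((x-x_j)/\rho_j)$ to $\tilde\phi$, for a Huber-like $\psi_j$. Since $2\rho_j\nu_j\le4$ and $\delta/2\le\rho_j\le1$, the bounds on $w_j$ follow. ∎

*Proof of Theorem 1.* Apply Lemma 13 to every $\phi_i$ with $1/\delta=\lceil24km/\epsilon\rceil$. This changes $F$ by at most $\epsilon/4$ everywhere.

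Each affine function $\operatorname{tr}A^{(i)}(y)$ is obtained by at most $m$ adjoint queries and absorbed into the linear term. What remains is an instance of Theorem 12 with $r=O(k\log(1/\delta))$ and $\Lambda=4/\delta^3$. Solve it to error $\epsilon/2$. ∎

# Part III. Applications and a Lower Bound

## 12 Applications

Rescaling extends Theorem 1 to larger norms, boxes and Lipschitz constants, which then enter only the logarithm. We can evaluate an objective exactly with $m$ forward queries per pencil. So repetition amplifies the success probability.

**Corollary 14.** *Let $A$ be an $m\times m$ pencil of norm at most $1$ on $\mathcal Q$. Each function below can be minimized over $\mathcal Q$ to additive error $\epsilon$, with probability $0.99$, using $\tilde O(n+m)$ queries and polynomial additional time.*

1. *$b^Ty+\|A(y)\|_*$.*
2. *$b^Ty$ plus the sum of the $j$ largest eigenvalues of $A(y)$, uniformly in $j$.*
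3. *The Schatten norm $\|A(y)\|_p$, uniformly in $p\in[1,\infty]$.*
4. *$b^Ty+\beta^{-1}\log\operatorname{tr}e^{\beta A(y)}$, uniformly in $\beta\ge1$.*
5. *$b^Ty-\log\det A(y)$ on $\{A(y)\succ0\}$, given $\gamma>0$ such that a minimizer $y^*$ has $A(y^*)\succeq\gamma I$. Here $\tilde O$ also hides powers of $\log(1/\gamma)$.*

*Proof.* (1) Take $\phi(x)=|x|$.

(2) The eigenvalue sum equals $\min_{|s|\le1}\big[js+\operatorname{tr}\max\{A(y)-sI,0\}\big]$. Add $s$ as a variable.

(3) We may assume $p\le4m/\epsilon$, since beyond that the norm changes by at most $\epsilon/2$. For $t\in[\epsilon/4,m]$, let $\phi_t(x)=|x/t|^p$ on $[-t,t]$, continued by its tangents. This function has at most four pieces and Lipschitz constant $p/t$.

We have $\operatorname{tr}\phi_t(M)\le1$ exactly when $\|M\|_p\le t$. By convexity, $\operatorname{tr}\phi_t(M)\le1+\epsilon'$ implies $\|M\|_p\le(1+\epsilon')t$. Now bisect on $t$, with $\epsilon'=\epsilon/(8m)$.

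(4) Let $\phi(x)=e^{\beta x}/\beta$ for $x\le0$, continued by its tangent. It is $1$-Lipschitz and has two pieces. The convex function $s\mapsto s+\operatorname{tr}\phi(M-sI)$ has zero derivative at $s^*=\beta^{-1}\log\operatorname{tr}e^{\beta M}$, where its value is $s^*+1/\beta$. Add $s\in[-1,1+\log m]$ as a variable.

(5) Let $\phi(x)=-\log x$ for $x\ge\gamma/2$, continued by its tangent. The modified objective equals the original one near $y^*$, so $y^*$ minimizes both. By first-order optimality, an $\epsilon$-minimizer $y$ of the modified objective has $D_\phi(A(y),A(y^*))\le\epsilon$.

If $(\lambda_i,e_i)$ and $(\mu_j,f_j)$ are the eigenpairs of these two matrices, the divergence equals $\sum_{i,j}\langle e_i,f_j\rangle^2D_\phi(\lambda_i,\mu_j)$. An eigenvalue $\lambda_i<\gamma/2$ would contribute at least $D_\phi(\gamma/2,\gamma)=\log2-\frac12$. So for $\epsilon\le0.1$ there is none, and the two objectives agree at $y$. ∎

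Items 1 to 3 extend to singular values of rectangular pencils, given products with the transpose, by passing to $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. Item 2 with $j=1$ covers the penalized dual semidefinite program of [LSW15].

## 13 A Lower Bound

We use the following theorem of Braverman, Hazan, Simchowitz and Woodworth.

**Fact 15** [BHSW20, Theorem 2.1]. *There are constants $c,C>0$ such that, for all large $d$, some distribution on $d\times d$ matrices has the following properties. Its matrices satisfy $0\preceq M\preceq I$ and $\lambda_{\max}(M)\ge1-C/d^2$. Every randomized algorithm making at most $d/2$ products with $M$ misestimates $\lambda_{\max}(M)$ by at least $1/(20d^2)$ with probability at least $c$.*

**Theorem 16.** *Let $m$ be large and $1\le n\le m(m+1)/2$. Suppose an algorithm minimizes $b^Ty+\|A(y)\|_*$ over $\mathcal Q$ to error $\epsilon=(n+m)^{-6}$, with probability $0.99$, for all $b$ and all pencils of norm at most $1$ on $\mathcal Q$. Then it makes $\Omega(m+n/\log n)$ queries in the worst case.*

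*Proof.* In both reductions below, one query is simulated by one product with $M$.

First take $d=m$, $A(y)=(y_1I-M)/2$ and $b=-\frac{m-1}2e_1$. As a function of $y_1$, the objective has slope $\frac12$ to the right of $\lambda_{\max}(M)$ and slope at most $-\frac12$ to the left. An $\epsilon$-minimizer therefore gives $\lambda_{\max}(M)$ within $2\epsilon$. Taking the median of a constant number of runs, Fact 15 yields $\Omega(m)$.

Next let $d=n$ be large, and put $H=(1+n^{-2})I-M$. Then $\|H\|\le2$ and $n^{-2}\le\lambda_{\min}(H)\le(C+1)n^{-2}$. Let $\iota$ be a linear isometry from $\mathbb R^n$ into the symmetric $m\times m$ matrices with the Frobenius norm. For $\|z\|=n^{-2}$, take $b=0$ and
$$A(y)=\frac{\iota(Hy-z)}{3\sqrt n}.$$
The optimum is $0$, attained at $H^{-1}z\in\mathcal Q$. So an $\epsilon$-minimizer solves $Hy=z$ with relative residual at most $\zeta=3n^{-3.5}$. One more product checks this, and we repeat on failure.

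Start from a random unit vector $z_0$ and apply this solver $t=O(\log n)$ times, rescaling the right-hand sides as needed. The result satisfies
$$\|z_t-H^{-t}z_0\|\le\big((1+\zeta)^t-1\big)\|H^{-1}\|^t\le n^{-3}\|H^{-1}\|^t.$$
With probability $1-o(1)$, $z_0$ has a component of size at least $1/n$ along a top eigenvector of $H^{-1}$. In that case
$$(2n)^{-1/t}\le\|z_t\|^{1/t}\,\lambda_{\min}(H)\le2^{1/t}.$$

If $t$ is a large enough multiple of $\log n$, this determines $\lambda_{\max}(M)$ within $1/(40n^2)$. With probability $1-o(1)$ it takes $O(\log n)$ runs in total. Fact 15 now yields $\Omega(n/\log n)$. ∎

## 14 Discussion

A cutting plane method with exact subgradients obtains each cut by solving the inner eigenvalue problem completely. Our method obtains a probe from polylogarithmically many products, and a probe is not a valid cut by itself. The density over $y$ pays $\tilde O(n)$ in total. The matrix estimate pays $\tilde O(m)$ per pencil, although it has $\Theta(m^2)$ entries.

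### 14.1 Open Problems

Our bound becomes uninformative when $\phi$ has about $\sqrt m$ pieces and $n=\Theta(m)$. It also does not cover arbitrary symmetric convex functions of the eigenvalues. Do $\tilde O(n+m)$ queries suffice for all of these?

The other question is time. Can the same query bound be achieved with $\tilde O(n^2+m^2)$ arithmetic operations per query?
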